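# Cluster Sets of a Double-Net Algorithm for Hierarchical Equilibrium and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double net $\{x_{s,t}\}$ of Yao, Liou, and Chen converges to a solution $x^*$ of a hierarchical equilibrium problem when first $s\to0$ and then $t\to0$. We ask which sets can be its set of norm cluster points when $(s,t)\to(0,0)$ jointly. We give the complete answer in separable Hilbert spaces, for every prescribed solution set $\Omega$ and contraction $f$. If $\Omega$ lies in no closed hyperplane, only $\{x^*\}$ occurs. Otherwise the cluster set is a closed set between $\{x^*\}$ and an explicit set $\Omega_f$. If the dual of the recession cone of $\Omega$ is boundedly compact, as in finite dimensions, there is exactly one further restriction: each cluster point is reached from $x^*$, within the cluster set, along a path that is ordered by $I-f$. If this cone is not boundedly compact, there is no further restriction. We also determine the solution sets that force joint convergence.

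## 1. Introduction

Throughout, $H$ is a separable real Hilbert space. A mapping $A:H\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Take such an $A$, a $\beta$-inverse strongly monotone $B$, and a bifunction $F$ satisfying the standard conditions of Section 2. Put
$$EP(F,B)=\{z\in H: F(z,y)+\langle Bz,y-z\rangle\ge0\ \ \forall y\in H\}.$$
We write $\Omega$ for the solution set of the hierarchical problem
$$\text{find } x\in EP(F,B)\text{ with }\langle Ax,w-x\rangle\ge0,\quad\forall w\in EP(F,B).\tag{1.1}$$

Let $f:H\to H$ be a $\rho$-contraction, $\lambda\in(0,2\alpha)$, and $r\in(0,2\beta)$, and let $T_r$ be the resolvent of $F$. Yao, Liou, and Chen [1] defined $x_{s,t}$, for $s,t\in(0,1)$, as the unique solution of
$$x=s[tf(x)+(1-t)(x-\lambda Ax)]+(1-s)T_r(x-rBx).\tag{1.2}$$

**Theorem 1.1** (see [1, Theorem 3.1]). *If $\Omega\ne\emptyset$, the norm limits $x_t=\lim_{s\to0}x_{s,t}$ and $x^*=\lim_{t\to0}x_t$ exist, and $x^*$ is the unique solution of*
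$$x^*\in\Omega,\qquad\langle (I-f)x^*,w-x^*\rangle\ge0,\quad\forall w\in\Omega.\tag{1.3}$$

Any computation uses a pair of small positive parameters. What it can approximate is therefore described by the *cluster set*
$$\mathcal K=\bigcap_{0<c<1}\overline{\{x_{s,t}:0<s,t<c\}},\tag{1.4}$$
where closures are taken in norm.

Moudafi and Maingé [2] and Xu [3] asked whether a related double net converges jointly, and Cianciaruso, Colao, Muglia, and Xu [4] showed that it need not. This is the closest earlier result. In that net either of the two upper operators may dominate the other. In (1.2), by contrast, the order of priority is respected along every approach to $(0,0)$. Later work on diagonal methods proves convergence under conditions on the weights or on the growth of the lower level; see, for example, [5, 6]. Bolte and Pauwels [7], extending an example of Torralba, constructed a smooth convex problem whose one-parameter Tikhonov path has infinite length, although such paths converge. We know of no earlier description of the possible cluster sets.

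*Remark 1.2.* If $F=0$ and both $A$ and $f$ are constant, (1.2) is Tikhonov regularization with a perturbed right-hand side. Divergence under too little regularization is classical for ill-posed problems [8]. Thus the mere failure of joint convergence is to be expected, and the question is which forms it can take.

The next two examples are verified at the end of Section 3. In both, $f\equiv0$ and $x^*=0$.

*Example 1.3.* In $\mathbb R^3$, a half circle with an endpoint at $0$ is a cluster set, and so is a full circle through $0$. Three quarters of a circle, with an endpoint at $0$, is not.

*Example 1.4.* Every compact connected smooth manifold is homeomorphic to a cluster set in some $\mathbb R^m$, and so is the Sierpiński carpet. A set that is not path connected never occurs in $\mathbb R^m$. In $\ell^2$, two-point sets and Cantor sets occur.

Our purpose is to find, for given $\Omega$ and $f$, all the sets (1.4). The answer is Theorem 3.1. It involves a relation that is formally the revealed preference relation of demand theory. Our construction borrows the idea of piecewise affine convex interpolation of such data from Afriat [9], and the use of widely separated scales from [7].

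## 2. Preliminaries

The constants $\alpha,\beta,\lambda,r$ and the contraction $f$ are fixed. By *data* we mean a triple $(F,B,A)$ as above, where $F:H\times H\to\mathbb R$ satisfies, for all $x,y,z$:

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $\limsup_{\theta\downarrow0}F(x+\theta(z-x),y)\le F(x,y)$;
- (F4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $G=I-f$ and $\mu=1-\rho$. Then
$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Gx-Gy\|\le2\|x-y\|.\tag{2.1}$$
We use the demiclosedness principle, Minty's lemma, the bipolar theorem, and the basic properties of Moreau envelopes as they appear in [10].

**Lemma 2.1** (see [1, 11]). *For each $x$ there is exactly one $z=T_rx$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y$. The mapping $T_r(I-rB)$ is nonexpansive, and its fixed point set is $EP(F,B)$. If $F=0$, then $T_r=I$.*

**Lemma 2.2** (see [12, 13]). *Let $U:H\to H$ be inverse strongly monotone with $U^{-1}(0)\neq\emptyset$. As $\delta\downarrow0$, the solution of $Ux+\delta Gx=0$ converges in norm to the zero $\hat x$ of $U$ that satisfies $\langle G\hat x,w-\hat x\rangle\ge0$ for all $w\in U^{-1}(0)$.*

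This is the viscosity approximation theorem for the nonexpansive mapping $I-\nu U$, with $\nu>0$ small.

For a cone $P$, let $P^+=\{q:\langle q,v\rangle\ge0\ \forall v\in P\}$. For a nonempty closed convex set $\Omega$, put
$$R=\{v:\Omega+v\subset\Omega\},\qquad W=\{x:Gx\in R^+\},\qquad\Omega_f=\Omega\cap W.\tag{2.2}$$
Thus $R$ is the recession cone of $\Omega$. By (1.3), $x^*\in\Omega_f$. If $\Omega$ is bounded, then $R^+=H$ and $\Omega_f=\Omega$.

A closed set is *boundedly compact* if its bounded closed subsets are compact. By (2.1), $W$ has this property whenever $R^+$ does. For a sequence of sets, $\operatorname{Ls}\Gamma_n$ denotes the set of norm limits of sequences $x_j\in\Gamma_{n_j}$ with $n_j\to\infty$.

**Definition 2.3.** Write $x\preceq y$ if $\langle Gx,y-x\rangle\ge0$. A continuous path $\gamma:[0,1]\to H$ is *ascending* if $\gamma(\theta)\preceq\gamma(\theta')$ whenever $\theta\le\theta'$. A set $K$ is *$f$-starlike* if every point of $K$ is the end of an ascending path in $K$ that starts at $x^*$.

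The relation $\preceq$ is closed and reflexive, and it is antisymmetric by (2.1). In general it is not transitive.

**Lemma 2.4.** *Let $\gamma_j$ be ascending paths in a boundedly compact set, with $\gamma_j(0)\to p$ and $\gamma_j(1)\to z$. Then $\operatorname{Ls}\gamma_j([0,1])$ contains an ascending path from $p$ to $z$.*

*Proof.* By (2.1), $x\preceq y$ implies $\mu\|x-y\|\le\|Gy\|$. Hence the paths lie in one compact set. Along a subsequence, their images converge in the Hausdorff metric to a compact connected set $\Gamma$. It contains $p$ and $z$, and $p\preceq x\preceq z$ for all $x\in\Gamma$.

Approximate any three points of $\Gamma$ by points of $\gamma_j$. Along a subsequence, the three parameters occur in a fixed order. So the three points can be listed with each one $\preceq$ all later ones. Together with antisymmetry, this shows that $\preceq$ is a linear order on $\Gamma$.

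Since the order is closed, its topology is coarser than the norm topology. By compactness the two coincide. A compact, connected, separable linearly ordered space is either a point or order isomorphic to $[0,1]$. This gives the path. $\square$

**Lemma 2.5.** *Let $P$ be a closed convex cone. Suppose that $z\ne0$, $G0\in P^+$, $Gz\in P^+$, $\langle G0,z\rangle\ge0$, and $\|d\|\le1$. Put*
$$L=\frac{3\|z\|}{\mu},\qquad L_0=\frac{\mu\|z\|^2}{\|G0\|+2\|z\|},\qquad c=\frac{\mu L_0^2}{2L}.\tag{2.3}$$
*Then there is an $L$-Lipschitz ascending path $\gamma$ from $0$ to $z$ such that*
$$\gamma(\theta)\in\theta z+P,\qquad G\gamma(\theta)\in c\theta(1-\theta)d+P^+.\tag{2.4}$$

*Proof.* Note that $c\le\mu L_0/2\le\|z\|$. Let $\gamma(\theta)$ be the fixed point of the contraction
$$x\mapsto\theta z+\operatorname{proj}_P\big(f(x)+c\theta(1-\theta)d-\theta z\big).$$
Comparing two fixed points gives $\mu\|\gamma(\theta)-\gamma(\theta')\|\le(2\|z\|+c)|\theta-\theta'|$, so $\gamma$ is $L$-Lipschitz. The point $x=\gamma(\theta)$ is characterized by
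$$v:=x-\theta z\in P,\qquad q:=Gx-c\theta(1-\theta)d\in P^+,\qquad\langle q,v\rangle=0.$$
This gives (2.4), $\gamma(0)=0$, and $\gamma(1)=z$.

We have $\langle Gz,x\rangle\ge\theta\langle Gz,z\rangle\ge\theta\mu\|z\|^2$, and hence $\|x\|\ge\theta L_0$. Also $\langle G0,x\rangle\ge0$. Therefore
$$\theta\langle q,z\rangle=\langle q,x\rangle\ge\mu\|x\|^2-c\theta\|x\|\ge\tfrac12\mu\theta^2L_0^2.$$
Thus $\langle q,z\rangle\ge\theta cL$. This also holds for $\theta=0$, where $q=G0$. For $\theta'\ge\theta$ and $x'=\gamma(\theta')$, we obtain
$$\langle Gx,x'-x\rangle\ge(\theta'-\theta)\langle q,z\rangle-c\theta\|x'-x\|\ge0.\qquad\square$$

## 3. Main Results

We begin by changing parameters. The mapping $M=r^{-1}(I-T_r(I-rB))$ is monotone, its zero set is $EP(F,B)$, and $M=B$ when $F=0$. Equation (1.2) is equivalent to
$$Mx+\varepsilon Ax+\delta Gx=0,\qquad\varepsilon=\frac{s(1-t)\lambda}{(1-s)r},\quad\delta=\frac{st}{(1-s)r}.\tag{3.1}$$
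We denote its solution by $x(\varepsilon,\delta)$. The pair $(\varepsilon,\delta)$ ranges over $(0,\infty)^2$. Fixing $t$ means fixing $\delta/\varepsilon$, and $(s,t)\to(0,0)$ means
$$\varepsilon\to0,\qquad\delta/\varepsilon\to0.\tag{3.2}$$

The solution set of (1.1) is always closed and convex, by Minty's lemma. Given such a set $\Omega$, call $K$ *attainable* if some data have solution set $\Omega$ and cluster set $K$.

**Theorem 3.1.** *Let $H$ be a separable real Hilbert space, $f:H\to H$ a contraction, and $\Omega\subset H$ nonempty, closed, and convex. Define $x^*$ by (1.3), and $R$ and $\Omega_f$ by (2.2).*

*(i) If $\Omega$ lies in no closed hyperplane, the only attainable set is $\{x^*\}$. For all data with solution set $\Omega$, the net converges jointly in norm.*

*(ii) If $\Omega$ lies in a closed hyperplane and $R^+$ is boundedly compact, then $K$ is attainable if and only if $K$ is closed, $x^*\in K\subset\Omega_f$, and $K$ is $f$-starlike.*

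*(iii) If $\Omega$ lies in a closed hyperplane and $R^+$ is not boundedly compact, then $K$ is attainable if and only if $K$ is closed and $x^*\in K\subset\Omega_f$.*

*In (ii) and (iii), each attainable set is attained with $F=0$ and with $A$ and $B$ gradients of convex functions. One may require in addition either that $A$ be constant or that $B$ be linear of rank one.*

The proof consists of four conclusions. The first two concern arbitrary data with solution set $\Omega$.

**Conclusion 1.** *The net lies in $W$, the set $\mathcal K$ is closed, and $x^*\in\mathcal K\subset\Omega_f$. In case (i), the net converges jointly.*

*Proof.* The set $\mathcal K$ is closed by (1.4), and it contains $x^*$ by Theorem 1.1. For $x=x(\varepsilon,\delta)$, monotonicity of $M$ and $A$ gives
$$\varepsilon\langle Aw,x-w\rangle+\delta\langle Gx,x-w\rangle\le0,\quad\forall w\in EP(F,B).\tag{3.3}$$

Let $\bar x$ be the weak limit of a sequence of net points whose parameters satisfy (3.2). Along this sequence $Mx\to0$, so $\bar x\in EP(F,B)$ by demiclosedness. Dividing (3.3) by $\varepsilon$ and passing to the limit gives $\langle Aw,\bar x-w\rangle\le0$ for all $w\in EP(F,B)$. By Minty's lemma, $\bar x\in\Omega$.

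For $w,w'\in\Omega$, add the inequalities $\langle Aw,w'-w\rangle\ge0$ and $\langle Aw',w-w'\rangle\ge0$. Inverse strong monotonicity gives $Aw=Aw'$. So $A$ has a constant value $a$ on $\Omega$, and $\langle a,\cdot\rangle$ is constant on $\Omega$.

Take $v\in R$ and put $w=x^*+nv$ in (3.3). The first term does not depend on $n$. Letting $n\to\infty$ gives $\langle Gx,v\rangle\ge0$. Hence $x\in W$, and $\mathcal K\subset\Omega_f$.

In case (i) we must have $a=0$. Then (3.3) with $w=x^*$ gives
$$\mu\|x-x^*\|^2\le\langle Gx^*,x^*-x\rangle.$$
So the net is bounded. Its weak sequential cluster points lie in $\Omega$, and by (1.3) the right side has upper limit at most $0$. $\square$

**Conclusion 2.** *If $R^+$ is boundedly compact, then $\mathcal K$ is $f$-starlike.*

*Proof.* Let $x(\varepsilon_j,\delta_j)\to z$, with parameters satisfying (3.2). By Theorem 1.1 and a diagonal choice, we may pass to a subsequence and relabel it so that
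$$\delta_j<\varepsilon_j/j,\qquad x(\varepsilon_j,\varepsilon_j/j)\to x^*.$$
For $x=x(\varepsilon,\delta)$ and $x'=x(\varepsilon,\delta')$, monotonicity of $M+\varepsilon A$ gives $\langle\delta Gx-\delta'Gx',x'-x\rangle\ge0$. Hence
$$(\delta-\delta')\langle Gx,x'-x\rangle\ge\delta'\mu\|x'-x\|^2.$$
It follows that $x(\varepsilon,\cdot)$ is continuous, and that $x\preceq x'$ when $\delta>\delta'$.

As $\delta$ decreases from $\varepsilon_j/j$ to $\delta_j$, the point $x(\varepsilon_j,\delta)$ therefore traces an ascending path $\gamma_j$ in $W$. The parameters of these paths satisfy (3.2) uniformly, so $\operatorname{Ls}\gamma_j([0,1])\subset\mathcal K$. Now apply Lemma 2.4. $\square$

We turn to the converse in cases (ii) and (iii). After a translation, we may assume that $x^*=0$ and $\Omega\subset E:=e^\perp$ for a unit vector $e$. Points of $H$ are written $\xi+ye$, with $\xi\in E$ and $y\in\mathbb R$.

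Let $\mathcal B$ be the convex cone of vectors $b$ with $\inf_\Omega\langle b,\cdot\rangle>-\infty$. The set $\Omega$ is the intersection of the corresponding half-spaces. Hence $R=\mathcal B^+$ and $\overline{\mathcal B}=R^+$. By separability and the Lindelöf property, there is a sequence $(b_k)$ in $\mathcal B$, dense in $R^+$, such that
$$\Omega=\bigcap_n\Omega_n,\qquad\Omega_n=\{\xi\in E:\langle b_k,\xi\rangle\ge m_k\ \ \forall k\le n\},\qquad m_k=\inf_\Omega\langle b_k,\cdot\rangle.$$

**Conclusion 3.** *For $n\ge1$, let $\gamma_n$ be an ascending path starting at $0$, with image $\Gamma_n\subset\Omega_n\cap W$. Then there are data of each of the two special forms in Theorem 3.1, with solution set $\Omega$, such that*
$$\mathcal K\subset\operatorname{Ls}\Gamma_n\tag{3.4}$$
*and, for some parameters satisfying (3.2),*
$$\|x(\varepsilon_n,\delta_n)-\gamma_n(1)\|\to0.\tag{3.5}$$

*Proof.* We construct one convex function that encodes $\gamma_n$ at the heights $y\in I_n:=(2^{-n},2^{1-n})$.

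*Step 1: the domain.* By compactness, choose $C_k\ge0$ with $m_k-\langle b_k,\xi\rangle\le2^{-k}C_k$ on $\Gamma_1\cup\dots\cup\Gamma_k$. Define the closed convex set
$$D=\{\xi+ye:\ 0\le y\le1,\ \ \langle G0,\xi\rangle\ge0,\ \ m_k-\langle b_k,\xi\rangle\le C_ky\ \ \forall k\}.$$
Then
$$D\cap E=\Omega,\qquad[0,1]e\subset D,\qquad\Gamma_n+[2^{-n},1]e\subset D.\tag{3.6}$$
For the last inclusion, use $0\preceq\xi$ on $\Gamma_n$, the inclusion $\Gamma_n\subset\Omega_n$ when $k\le n$, and the choice of $C_k$ when $k>n$. Each function $\langle b_k,\xi\rangle$ is bounded below on $D$.

*Step 2: encoding one path.* Fix $n$; we suppress it in most of the notation. Put $\eta=2^{-n-1}$ and $y_n=3\eta$, so that $I_n=\{y:|y-y_n|<\eta\}$. Let $z_i=\gamma_n(i/N)$ for $0\le i\le N$, and let $g_0=G0$. Since $Gz_i\in R^+$, we can choose first $N$ and then $g_1,\dots,g_N\in\{b_k\}$ so that
$$\|z_{i+1}-z_i\|\le\frac{\eta^2}{4+\max_{\Gamma_n}\|G\|},\qquad\|g_i-Gz_i\|\le\frac{\eta^2}{2+\operatorname{diam}\Gamma_n}.$$
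Put $\ell_i(\xi)=\langle g_i,z_i-\xi\rangle-\eta^2$. Then $\ell_0\le0$ on $D$. Since $\gamma_n$ is ascending,
$$\ell_i(z_j)\le0\quad(i\le j).\tag{3.7}$$
If $0\le j-i\le1$, then $\|Gz_j-g_i\|\le\eta$ and $\langle g_i,z_j-z_i\rangle\le\eta^2$. Hence, for $\xi\in E$,
$$\langle Gz_j,z_j-\xi\rangle\le\ell_i(\xi)+\eta\|\xi-z_j\|+2\eta^2\quad(0\le j-i\le1).\tag{3.8}$$

Let $\Lambda\ge1$ be an upper bound for all the $\ell_i(\xi)$ on $D$. Put $\kappa=\eta^2/(N\Lambda)$ and $\sigma_i=\eta(1-i/N)$. On $D$, define continuous convex functions by
$$\varphi_i=\max\{0,\ |y-y_n|-\sigma_i,\ \kappa^i\ell_i(\xi)\},\qquad h_n=\frac{2^{-n}}N\sum_{i=1}^N(\varphi_i+y-y_n+\sigma_i).$$
Write $u_+=\max\{u,0\}$. Because $\kappa^i\ell_i\le\eta/N$ on $D$,
$$\varphi_i=\begin{cases}\kappa^i\ell_i(\xi)_+&\text{if }|y-y_n|\le\sigma_i,\\ |y-y_n|-\sigma_i&\text{if }|y-y_n|\ge\sigma_{i-1}.\end{cases}\tag{3.9}$$
We always have $\varphi_i\ge|y-y_n|-\sigma_i$. Hence
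$$h_n\ge2^{1-n}(y-y_n)_+,\quad\text{with equality if }y\notin I_n.\tag{3.10}$$

*Step 3: the data.* Let $h=\sum_nh_n$ on $D$ and $h=+\infty$ elsewhere. This function is nonnegative, convex, and lower semicontinuous. By (3.10), it is finite on $D$ and vanishes exactly on $D\cap E=\Omega$.

Put $\chi=\max\{\alpha,\beta\}$, and let $Y=\chi^{-1}(I-\operatorname{prox}_{\chi h})$ be the gradient of the Moreau envelope of $h$. It is $\chi$-inverse strongly monotone, and
$$Yx=p\iff p\in\partial h(x-\chi p).\tag{3.11}$$
In particular, $Y^{-1}(0)=\Omega$. Take $F=0$ and either

- (a) $B=Y$ and $A\equiv-e$; or
- (b) $Bx=\beta^{-1}\langle x,e\rangle e$ and $A=Y-e$.

In (a), $EP(F,B)=\Omega\subset e^\perp$, so the solution set is $\Omega$. In (b), $EP(F,B)=E$, and the solutions are the points $x\in E$ with $Yx\in\mathbb Re$. Such a point satisfies $\chi\|Yx\|^2\le\langle Yx-Y0,x\rangle=0$. So the solution set is again $\Omega$.

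*Step 4: proof of (3.4).* Let $x=x(\varepsilon,\delta)$ and write $x-\chi Yx=\xi+ye\in D$. Equation (3.1) gives $Yx+\delta'Gx\in\mathbb Re$, where $\delta'=\delta$ in (a) and $\delta'=\delta/\varepsilon$ in (b). By (3.11),
$$\delta'\langle Gx,\xi-z\rangle\le h(z+ye)-h(\xi+ye),\quad\forall z\in E.\tag{3.12}$$

If $y$ lies in no $I_n$, then $h$ is constant on the slice of $D$ at height $y$. Taking $z=0$ and using $\langle G0,\xi\rangle\ge0$, we get
$$\mu\|\xi\|\le2\|x-\xi\|.\tag{3.13}$$

Now let $y\in I_n$, and choose $k\in\{1,\dots,N\}$ with $\sigma_k\le|y-y_n|<\sigma_{k-1}$. By (3.9) and (3.10), the function $h/\delta'$ on this slice equals, up to an additive constant,
$$\Phi=\sum_{i=1}^k\nu_i(\ell_i-\tau_i)_+,\qquad\nu_i=\frac{2^{-n}\kappa^i}{N\delta'},$$
where $\tau_i=0$ for $i<k$ and $\tau_k\ge0$.

Let $j$ be the largest $i\in\{1,\dots,k\}$ with $\nu_i\ge\kappa$, or $j=0$ if there is none. By (3.7), the terms with $i\le j$ vanish at $z_j$. Hence $\Phi(z_j)\le N\kappa\Lambda=\eta^2$. If $j\ge2$, then $\nu_{j-1}\ge1$ and $\tau_{j-1}=0$, so $\Phi(\xi)\ge\ell_{j-1}(\xi)$. If $j\le1$, then $\Phi(\xi)\ge0\ge\ell_0(\xi)$.

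Put $u=\|\xi-z_j\|$. The point $z_j+ye$ lies in $D$ by (3.6). So (2.1), (3.12), and (3.8) give
$$\begin{aligned}\mu u^2&\le2\|x-\xi\|u+\langle Gz_j,z_j-\xi\rangle+\Phi(z_j)-\Phi(\xi)\\&\le(2\|x-\xi\|+\eta)u+3\eta^2.\end{aligned}\tag{3.14}$$

Consider a sequence of net points that satisfies (3.2) and converges to $\bar x$. By Conclusion 1, $\bar x\in\Omega$. Therefore $Yx\to0$, $\xi\to\bar x$, and $y\to0$ along the sequence. If (3.13) applies infinitely often, then $\bar x=0\in\operatorname{Ls}\Gamma_n$. Otherwise (3.14) applies with $n\to\infty$ and gives $u\to0$. This proves (3.4).

*Step 5: proof of (3.5).* Fix $n\ge2$, and put
$$p_n=2^{-n}+\sum_{m>n}2^{1-m}=3\cdot2^{-n}.$$
By (3.10), $h_m\ge0$ for $m<n$, and $h_m\ge2^{1-m}(y-y_m)$ for $m>n$. Both are equalities at $y=y_n$. Hence, for some constant $C$,
$$h-p_ny\ge C+\frac{2^{-n}}N\sum_{i=1}^N\varphi_i\quad\text{on }D,$$
with equality at $y=y_n$.

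By (3.7), all the $\varphi_i$ vanish at $z_N+y_ne$. This point therefore belongs to the set $Z$ of minimizers of $h-p_ny$. Every point of $Z$ has $\varphi_N=0$, and so has $y=y_n$ and $\ell_N(\xi)\le0$. By (3.11), $Y^{-1}(p_ne)=Z+\chi p_ne$. This set lies at height $y_n'=y_n+\chi p_n$.

Take $\varepsilon_n=p_n$ in (a), and $\varepsilon_n=y_n'/(\beta(1-p_n))$ in (b). In both cases $\varepsilon_n\to0$, and the inverse strongly monotone mapping $B+\varepsilon_nA$ has zero set $Y^{-1}(p_ne)$. For (a) this is immediate. For (b), substitution shows that these points are zeros, and any two zeros $x,x'$ satisfy $\varepsilon_n\chi\|Yx-Yx'\|^2\le0$.

By Lemma 2.2, $x(\varepsilon_n,\delta)$ converges as $\delta\downarrow0$ to a point $\hat x_n=\xi+y_n'e$ with $\ell_N(\xi)\le0$ and $\langle G\hat x_n,z_N-\xi\rangle\ge0$. For $u=\|\xi-z_N\|$, (2.1) and (3.8) give
$$\mu u^2\le(2y_n'+\eta)u+2\eta^2.$$
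Thus $\|\hat x_n-\gamma_n(1)\|\to0$. Finally, choose $\delta_n<\varepsilon_n/n$ with $\|x(\varepsilon_n,\delta_n)-\hat x_n\|<1/n$. $\square$

**Conclusion 4.** *The conditions in (ii) and (iii) are sufficient.*

*Proof.* If $K=\{0\}$, apply Conclusion 3 to constant paths. Otherwise let $(w_n)$ run through a countable dense subset of $K\setminus\{0\}$, taking each value infinitely often. It suffices to find ascending paths from $0$ to $w_n$, with images $\Gamma_n\subset\Omega_n\cap W$, such that $\operatorname{Ls}\Gamma_n\subset K$. Indeed, (3.4) then gives $\mathcal K\subset K$, while (3.5) and Conclusion 1 give $K\subset\mathcal K$.

In case (ii), take ascending paths in $K$.

In case (iii), the set $\{d\in R^+:\|d\|\le1\}$ is not totally bounded. So there is $\omega>0$ such that, for every finite-dimensional subspace $V$,
$$\operatorname{dist}(d,V)\ge\omega\quad\text{for some }d\in R^+\text{ with }\|d\|\le1.\tag{3.15}$$
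Let $Q_n\subset R^+$ be the convex cone generated by $\pm e,b_1,\dots,b_n,G0,Gw_n$. It is finitely generated, hence closed. Put $P_n=Q_n^+$ and $V_n=\operatorname{span}Q_n$. Then $P_n^+=Q_n$ and $\Omega+P_n\subset\Omega_n$.

Choose $d_n$ for $V_n$ by (3.15). Lemma 2.5, applied to $P_n,w_n,d_n$, gives an ascending path $\gamma_n$ from $0$ to $w_n$ in $\Omega_n\cap W$. Denote its constants by $L_n$ and $c_n$. By (2.4) and the Lipschitz bound,
$$\operatorname{dist}(G\gamma_n(\theta),V_n)\ge\omega c_n\theta(1-\theta),\qquad\operatorname{dist}(\gamma_n(\theta),K)\le2L_n\theta(1-\theta).\tag{3.16}$$

Suppose that $\gamma_n(\theta_n)\to x$ along a subsequence. Then $Gx\in R^+$, so $\operatorname{dist}(Gx,V_n)\to0$ by the density of $(b_k)$. Hence $c_n\theta_n(1-\theta_n)\to0$. Along a further subsequence, either $w_n\to0$ or $\|w_n\|$ is bounded away from $0$. In the first case $L_n\to0$. In the second, $L_n/c_n$ is bounded by (2.3). In both cases (3.16) gives $x\in K$. $\square$

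*Proof of Theorem 3.1.* The data $F=0$, $A=0$, $B=\beta^{-1}(I-\operatorname{proj}_\Omega)$ have solution set $\Omega$, so (i) follows from Conclusion 1. Conclusions 1 and 2 give necessity in (ii) and (iii). Conclusions 3 and 4 give sufficiency, with data of the stated forms. $\square$

We next determine when the solution set alone guarantees that the two limits can be taken together. The answer does not depend on $f$.

**Corollary 3.2.** *Let $H$, $f$, and $\Omega$ be as in Theorem 3.1. The net converges jointly in norm for all data with solution set $\Omega$ if and only if $\Omega$ lies in no closed hyperplane or is an affine subspace of finite codimension.*

*Proof.* Case (i) is settled, so we use the normalization preceding Conclusion 3. Lemma 2.5 with $P=R$ and $d=0$ shows that $\Omega_f$ is $f$-starlike. Hence $\Omega_f$ is attainable. For $w\in\Omega$, the fixed point of $\operatorname{proj}_{w+R}\circ f$ lies in $W$, so
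$$\Omega_f\cap(w+R)\ne\emptyset.\tag{3.17}$$
If $\Omega_f=\{0\}$, this gives $R\subset\Omega\subset-R$, and so $\Omega$ is a subspace. Conversely, if $\Omega$ is a subspace, then $R^+=\Omega^\perp$, and $\Omega_f=\{0\}$ by uniqueness in (1.3). A proper closed subspace falls under (ii) exactly when its codimension is finite.

In case (ii), joint convergence therefore fails for some data unless $\Omega$ is a subspace. If it is one, then $\mathcal K=\{0\}$ for all data. The fixed point $x_{s,t}$ depends continuously on $(s,t)$, so each set $\{x_{s,t}:0<s,t<c\}$ is connected and has $0$ in its closure. If the net did not converge, all these sets would meet one fixed sphere about $0$. Bounded compactness of $W$ would then give a second cluster point.

In case (iii), we construct an unbounded net. Let $Q_n$ be the convex cone generated by $\pm e,b_1,\dots,b_n,G0$, and put $P_n=Q_n^+\subset\Omega_n$. Choose $d_n$ for $\operatorname{span}Q_n$ by (3.15). The fixed point $w_n\in P_n$ of $\operatorname{proj}_{P_n}(f(\cdot)+nd_n)$ satisfies $Gw_n\in nd_n+Q_n\subset R^+$. Thus $w_n\ne0$ and $\|Gw_n\|\ge n\omega$.

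Apply Lemma 2.5 with $z=w_n$, $d=0$, and $P$ the dual of the cone generated by $Q_n$ and $Gw_n$. It gives an ascending path from $0$ to $w_n$ in $P_n\cap W$. By (3.5), the resulting net is unbounded along a sequence satisfying (3.2). $\square$

In finite dimensions only cases (i) and (ii) arise, and we obtain the following.

**Corollary 3.3.** *Let $H=\mathbb R^m$, and let $\Omega$ be nonempty, closed, and convex, with empty interior. Every attainable set is path connected. The largest one is $\Omega_f$, and it is bounded if and only if $R$ is a linear subspace.*

*Proof.* Only the assertion on boundedness remains to be shown. If $v\in R$ and $-v\notin R$, then (3.17) with $w=x^*+nv$ gives points of $\Omega_f$ at distance at least $n\operatorname{dist}(-v,R)$ from $x^*$.

If $R$ is a subspace, then $\Omega\cap R^\perp$ contains no half-line and is therefore compact. For $x\in\Omega_f$, the point $w=\operatorname{proj}_{R^\perp}x$ lies in this set and satisfies $\langle Gx,x-w\rangle=0$. Hence $\mu\|x-w\|\le\|Gw\|$. $\square$

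*Verification of Examples 1.3 and 1.4.* Here $G=I$. For existence, take for $\Omega$ a sufficiently large closed ball about $0$ in a hyperplane, so that $\Omega_f=\Omega$.

The circle $\gamma(a)=\sin a\,(\cos a,\sin a,0)$, $0\le a\le\pi$, satisfies
$$\langle\gamma(a),\gamma(a')-\gamma(a)\rangle=\sin a\,\cos a'\,\sin(a'-a).$$
So the half circle $0\le a\le\pi/2$ is ascending, and so is its mirror image. The half circle and the full circle are therefore attainable. The norm is nondecreasing along an ascending path. Any path in $\gamma([0,3\pi/4])$ from $0$ to $\gamma(3\pi/4)$ passes through $\gamma(\pi/2)$, which has larger norm than the endpoint. By Conclusion 2, this arc is not a cluster set for any $\Omega$.

Now let $X\subset\mathbb R^k$ be compact with $0\in X$. Suppose that any $x,x'\in X$ are joined in $X$ by a curve of length at most $C\|x-x'\|$. Compact connected smooth submanifolds and the Sierpiński carpet have this property. Let $d(x)$ be the length of a shortest curve in $X$ from $0$ to $x$. Then $d$ is Lipschitz, so
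$$K=\{(x,d(x),0):x\in X\}\subset\mathbb R^{k+2}$$
is homeomorphic to $X$. If $x$ precedes $x'$ on a shortest curve from $0$, then $\|x\|\le d(x)$ and $\|x'-x\|\le d(x')-d(x)$. Consequently,
$$\langle x,x'-x\rangle+d(x)\big(d(x')-d(x)\big)\ge0.$$
Thus shortest curves lift to ascending paths, and $K$ is attainable. The remaining statements of Example 1.4 follow from Conclusion 2 and Theorem 3.1(iii). $\square$

## References

[1] Y. Yao, Y.-C. Liou, and C.-P. Chen, "Hierarchical convergence of a double-net algorithm for equilibrium problems and variational inequality problems," *Fixed Point Theory and Applications*, vol. 2010, 2010.

[2] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[3] H.-K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, pp. 463–478, 2010.

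[4] F. Cianciaruso, V. Colao, L. Muglia, and H.-K. Xu, "On an implicit hierarchical fixed point approach to variational inequalities," *Bulletin of the Australian Mathematical Society*, vol. 80, pp. 117–124, 2009.

[5] A. Shafiei, V. Kungurtsev, and J. Marecek, "Trilevel and multilevel optimization using monotone operator theory," arXiv:2105.09407.

[6] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181.

[7] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[8] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[9] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, pp. 67–77, 1967.

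[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[11] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[12] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[13] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.
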